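# Two Extensions of the Spearman Footrule Are W[SAT]-hard in the Number of Long Tasks, even for Three Voters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Spearman footrule aggregates rankings in polynomial time by solving an assignment problem. Two extensions give lengths to the ranked items, called tasks: the collective scheduling rule of Pascual et al. (2018) and the weighted footrule of Kumar and Vassilvitskii (2010). Durand (2026) proved them NP-hard with 3 and 4 voters respectively. We ask whether they become tractable when only $h$ of the $n$ tasks are long, that is, of length greater than one. For a fixed number of voters, enumeration takes $O(n^{h+3})$ operations. We prove that both problems are W[SAT]-hard with respect to $h$. This holds with 3 voters who agree on the order of the long tasks, all of which have the same length. Under the Satisfiability Hypothesis, no algorithm runs in time $2^{h^{O(1)}}n^{O(h^{1-\varepsilon})}$ for any $\varepsilon>0$. In contrast, both problems have a randomized algorithm running in time $2^L$ times a polynomial, where $L$ is the total length of the long tasks.

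## 1 Introduction

This paper studies how many non-unit tasks it takes to make collective scheduling hard. In collective scheduling [16, 4], tasks are processed one after another, each voter proposes an order, and a rule selects a common order. Think of a committee fixing the agenda of a meeting. Most items take one standard time slot, while a few take much longer. Can a best agenda be found quickly when the long items are few?

We consider two rules. The $\Sigma$D rule [16] compares the completion time of each task with the completion times proposed by the voters, and minimizes the sum of the absolute differences. The weighted footrule [11] also multiplies each difference by the length of the task. When no task is long, both coincide with the Spearman footrule [2], which is computable in polynomial time [5]. The number $h$ of long tasks thus measures the distance of an instance from the classical problem.

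**Related work.** Durand and Pascual [4] proved that $\Sigma$D is NP-hard when the number of voters is unbounded. The closest work to ours is that of Durand [3]. He proves NP-hardness of $\Sigma$D with 3 voters and of the weighted footrule with 4 voters, and observes that both are easy with 2 voters. His reductions create one task for each integer of a 3-Partition instance, so they give no hardness for small $h$. He leaves open the weighted case with 3 voters, and suggests looking for parameterized algorithms.

The Kemeny rule was recently shown to be NP-hard with 3 voters [18, 12]. In single-machine scheduling with release times and deadlines, feasibility is polynomial for lengths in $\{1,p\}$ [19] and NP-complete for two distinct lengths greater than one [8]. All our hard instances have lengths in $\{1,p\}$, with $p$ depending on the instance.

Lower bounds on exponents are traditionally derived from the Exponential Time Hypothesis or its strong form. A refutation has been announced [15], and we use neither. Following [14], we use the weaker Satisfiability Hypothesis of Stearns and Hunt [20].

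**Our contribution.** Both rules can be computed by trying the at most $n^h$ ways to position the long tasks, and solving an assignment problem for each. We prove three limits on improving this method. They hold for both rules, with 3 voters, even if the long tasks have equal lengths and all voters rank them in the same order.

- The decision problem is W[SAT]-hard with respect to $h$, and hence W[$t$]-hard for every $t$ (Theorems 2 and 3).
- Under the Satisfiability Hypothesis, it cannot be solved in time $2^{h^{O(1)}}n^{O(h^{1-\varepsilon})}$ for any $\varepsilon>0$ (Corollary 1).
- An $O(n^{h-\varepsilon})$ algorithm, for a single fixed $h\ge2$ and some $\varepsilon\in(0,1)$, would decide satisfiability of arbitrary Boolean formulas on $N$ variables in time $2^{(1-\varepsilon/h)N}$ times a polynomial (Corollary 1).

The reductions are polynomial, so they also give strong NP-hardness, including in the weighted case with 3 voters.

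Theorem 1 bounds how much further one can go. Both problems belong to W[P], and both have a randomized fixed-parameter algorithm for the total length of the long tasks. So the lengths in our reductions cannot be bounded by a function of $h$, unless every problem in W[SAT] has a randomized fixed-parameter algorithm.

We borrow two ideas from [3]: holding unit tasks in place by a majority of the voters, and comparing a schedule with the sum of the individual optima of the tasks. We combine them with prices on time slots, which are the dual variables of the Hungarian method [10]. The main new ingredient is Lemma 3. It shows that three rankings of unit tasks can simulate an arbitrary unit-capacity flow network, whose supplies are determined by the positions of the long tasks.

**Organization of the paper.** Section 2 defines the rules and the complexity notions. Section 3 presents the algorithms, the simulation of networks, and the two reductions. Section 4 discusses the remaining gaps.

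## 2 Preliminaries

### 2.1 Notations.

We write $[n]=\{1,\dots,n\}$, and all intervals are sets of integers. There are $n$ tasks and $v$ voters. Task $i$ has an integer length $p_i\ge1$. It is a *unit task* if $p_i=1$ and a *long task* otherwise. We denote by $h$ the number of long tasks and by $L$ their total length.

A schedule $S$ is a permutation of the tasks, executed without idle time, and $C_i(S)$ is the completion time of task $i$. Each voter $k$ submits a schedule, in which task $i$ completes at its *due date* $d_{i,k}$. The *cost* of $S$ is $\sum_i f_i(C_i(S))$, where
$$f_i(C)=w_i\sum_{k\in[v]}|C-d_{i,k}|.$$
The $\Sigma$D rule minimizes this cost with $w_i=1$. The weighted footrule, denoted $\Sigma\mathrm D_w$, minimizes it with $w_i=p_i$.

*Slot* $t$ is the unit of time ending at $t$. A task of length $p$ completing at $C$ *covers* the slots $(C-p,C]$. We describe a schedule by placing the tasks so that each slot is covered exactly once. Shifting time does not change costs, so slots may have negative numbers.

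### 2.2 Complexity notions.

Formulas are built with $\wedge$ and $\vee$ from literals, and $|\varphi|$ is the number of leaves of $\varphi$. The class W[SAT] consists of the problems that are fpt-reducible to the following one: given a formula and a parameter $h$, is there a satisfying assignment with exactly $h$ true variables? The class W[P] consists of the problems decidable in fixed-parameter time with $g(h)\log|I|$ nondeterministic bits on input $I$, for a computable $g$. It is known that
$$\mathrm{FPT}\subseteq \mathrm W[1]\subseteq \mathrm W[2]\subseteq\dots\subseteq \mathrm W[\mathrm{SAT}]\subseteq \mathrm W[\mathrm P],$$
see [1, 9].

The *Satisfiability Hypothesis* [20, 14] states that 3-SAT on $N$ variables cannot be solved in time $O(2^{N^{1-\varepsilon}})$ for any $\varepsilon>0$.

## 3 Computational Complexity

One remark underlies both reductions. Give each slot $t$ an integer *price* $y(t)$, and define the *priced cost* of task $i$ as
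$$\hat f_i(C)=f_i(C)+\sum_{t\in(C-p_i,C]}y(t).$$
Every schedule covers each slot once, so
$$\mathrm{cost}(S)=\sum_i\hat f_i(C_i(S))-\sum_t y(t).\tag{1}$$
A task is *content* if its position minimizes its priced cost. Prices are a tool of the analysis and are not part of the instance.

The decision problems are the following.

**$\Sigma$D-Dec** (resp. **$\Sigma\mathrm D_w$-Dec**):
**Input:** Tasks with their lengths, the schedules of the voters, and an integer $Z$.
**Question:** Does some schedule have cost at most $Z$, with $w_i=1$ (resp. $w_i=p_i$)?

We begin with the upper bounds. The second is an application of determinantal sieving [7], in the spirit of the matroid algorithms of Marx [13]. We include a direct proof.

**Theorem 1.** *The following hold for both problems and any number of voters.*

1. *They can be solved with $O(n^{h+2}(n+v))$ arithmetic operations, and they belong to W[P] with respect to $h$.*
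2. *They can be solved in time $2^L(n+v+L)^{O(1)}$ by a randomized algorithm with one-sided error.*

*Proof.* (1) Choose the ranks of the long tasks in the permutation. There are at most $n^h$ choices, each described by $h\lceil\log_2 n\rceil$ bits. The choice determines the completion time of every rank. Placing the unit tasks is then an assignment problem, which takes $O(n^2v)$ operations to build and $O(n^3)$ to solve.

(2) Let $P=n-h+L$ be the number of slots. Every cost is at most $vP^2$. Over a field of characteristic 2 whose size is polynomial and larger than $4vP^2$, consider
$$\Psi(x,z)=\sum_S z^{\mathrm{cost}(S)}\prod_i x_{i,C_i(S)}.$$
Distinct schedules give distinct monomials in $x$. Choose $x$ at random. If some schedule has cost $c$, the coefficient of $z^c$ is nonzero with probability at least $3/4$, by the Schwartz–Zippel lemma. Otherwise it is zero. By interpolation in $z$, it suffices to evaluate $\Psi$ at a given point.

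Let $M$ be the matrix with entries $x_{i,t}z^{f_i(t)}$, with one row per unit task and one column per slot. For slots $t_1,\dots,t_L$, append the corresponding standard basis rows to $M$, and call the determinant $\Delta(t_1,\dots,t_L)$. It vanishes if a slot is repeated. Otherwise it is the sum, over all assignments of the unit tasks to the other slots, of the product of the corresponding entries.

If $M$ does not have full row rank, then $\Psi=0$ at this point. Otherwise compute an invertible matrix $\Pi$ with $M\Pi=[I\ \ 0]$. Let $u_t$ consist of the last $L$ entries of row $t$ of $\Pi$, and let $u_t(Y)$ be the sum of its coordinates in $Y\subseteq[L]$. Determinants are permanents in characteristic 2, so Ryser's formula gives
$$\det(\Pi)\,\Delta(t_1,\dots,t_L)=\det(u_{t_1},\dots,u_{t_L})=\sum_{Y\subseteq[L]}\prod_{l=1}^Lu_{t_l}(Y).$$
Summing independently over the positions of the long tasks yields
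$$\det(\Pi)\,\Psi=\sum_{Y\subseteq[L]}\ \prod_{j\text{ long}}\ \sum_{C=p_j}^{P}x_{j,C}\,z^{f_j(C)}\prod_{t\in(C-p_j,C]}u_t(Y).$$
Each of the $2^L$ terms takes polynomial time to compute. ∎

**The source problem.** Both reductions start from the following problem.

**Union Path:**
**Input:** A directed multigraph $G$ with a set $X$ of $s$ arcs, distinct vertices $\sigma$ and $\tau$, sets $F_1,\dots,F_m\subseteq X$, and an integer $h\in[m]$.
**Question:** Are there $h$ of the sets whose union contains a path from $\sigma$ to $\tau$?

Allowing fewer sets, or repeated sets, does not change the answer. We may assume that $s\ge2$, that $G$ has no isolated vertex, that an arc leaves $\sigma$, and that some $F_i$ is nonempty.

The next lemma uses known ideas. Eiben and Kanj [6] prove W[SAT]-hardness of a similar colored path problem, and the grouping of variables is as in Pătraşcu and Williams [17].

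**Lemma 1.** *Union Path is W[SAT]-hard with respect to $h$. Moreover, given a formula $\varphi$ on $N$ variables and $h\in[N]$, one can build in time $2^{N/h}|\varphi|^{O(1)}$ an instance with this $h$, with $s=|\varphi|+h$ and $m=h2^{\lceil N/h\rceil}$, which is a yes-instance if and only if $\varphi$ is satisfiable.*

*Proof.* Consider an $\wedge,\vee$ formula $\psi$ in which each leaf is a condition on just one of $h$ variables $z_1,\dots,z_h\in[M]$. Translate leaves into arcs, $\wedge$ into series composition and $\vee$ into parallel composition. Add $h$ marker arcs in series. For $j\in[h]$ and $i\in[M]$, create a set containing marker $j$ and the leaves on $z_j$ that hold when $z_j=i$.

A path uses all markers, so a solution chooses exactly one set for each $j$. The union of these sets contains a path exactly when the chosen values satisfy $\psi$.

For the second claim, split the variables of $\varphi$ into $h$ groups of size at most $\lceil N/h\rceil$, and let $z_j$ encode an assignment of group $j$.

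For the first claim, let $z_1,\dots,z_h\in[N]$ be the indices of the true variables. Replace the $i$-th variable by $\bigvee_j(z_j=i)$ and its negation by $\bigwedge_j(z_j\ne i)$. Force the indices to be distinct by adding the conjuncts $(z_j\ne i)\vee(z_{j'}\ne i)$ for all $i$ and $j<j'$. ∎

We now turn paths into flows. Let $\mathcal N(G)$ be obtained from $G$ as follows. Each arc $x=(a,a')$ is replaced by two new vertices $\alpha_x,\beta_x$, one arc $a\to\alpha_x$, $h$ parallel arcs $\alpha_x\to\beta_x$, and one arc $\beta_x\to a'$. We also add an isolated vertex, called vertex $1$. Thus $\mathcal N(G)$ has at most $5s$ vertices and at most $3hs$ arcs.

For a set $\Phi$ of arcs, let $\mathrm{net}_\Phi(a)$ be the number of arcs of $\Phi$ entering $a$ minus the number leaving $a$.

**Lemma 2.** *Let $k_x\in[0,h]$ for each $x\in X$. The arcs with $k_x\ge1$ contain a path from $\sigma$ to $\tau$ if and only if some set $\Phi$ of arcs of $\mathcal N(G)$ satisfies*
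$$\mathrm{net}_\Phi(\tau)=-\mathrm{net}_\Phi(\sigma)=1,\qquad \mathrm{net}_\Phi(\beta_x)=-\mathrm{net}_\Phi(\alpha_x)=h-k_x,\qquad \mathrm{net}_\Phi=0\text{ elsewhere}.\tag{2}$$

*Proof.* Let $\phi_x\in\{0,1\}$ indicate whether $\Phi$ contains the arc entering $\alpha_x$. The equations at $\alpha_x$ and $\beta_x$ say that $\Phi$ contains $\phi_x+h-k_x$ of the $h$ parallel arcs, and $\phi_x$ arcs leaving $\beta_x$. This is possible exactly when $\phi_x\le k_x$. The other equations say that $\phi$ is a flow of value 1 from $\sigma$ to $\tau$ in $G$. ∎

**Simulating a network with three voters.** A *frame* is a partial profile of three voters on the slots $[W]$. It consists of:

- prices with $y(0)=0$ and $y(t)-y(t-1)\in\{0,1\}$ for $t\in[W]$;
- a set $O\subseteq[W]$ of *open* slots, the others being *closed*, and a set $Q\subseteq O$ of *ports*;
- long tasks of total length $L$, which each voter places inside $[W]$;
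- a unit task $r_q$ for each port $q$. One voter places it at $q$, another places it at a slot $q^-\in[q]$, and the third has not placed it yet.

We require:

- **(F1)** No voter covers a slot twice, and each closed slot is used by at most one voter.
- **(F2)** Each port satisfies $q^-=q$ or $y(q)=y(q-1)$.

A *network* for the frame is a loopless directed multigraph with vertex set $[\eta]$ and arc set $A$. Each vertex $a$ has an integer demand $\delta(a)\ge-\deg^+(a)$, where $\deg^+$ is the out-degree. Each port is *labeled* by a vertex. We require:

- **(N1)** $\sum_a\delta(a)=L+|Q|-|O|$.
- **(N2)** Vertex $1$ is incident with no arc, and a port $q$ has label $1$ if and only if $y(q)+q$ is odd.

A set $Q'\subseteq Q$ is *feasible* if some $\Phi\subseteq A$ satisfies, for every vertex $a$,
$$\mathrm{net}_\Phi(a)+|\{q\in Q':q\text{ has label }a\}|=\delta(a).\tag{3}$$

**Lemma 3.** *Given a frame and a network, let $K=2(W+|A|)$. By adding only unit tasks, one can extend the frame to a profile of three voters on at most $23\eta K$ slots, and extend the prices with $|y(t)-y(t-1)|\le2$, so that the following hold.*

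*(a) If all unit tasks of a schedule are content, then no long task covers a slot of $[W]\setminus O$.*

*(b) A non-overlapping placement of the long tasks inside $O$ extends to a schedule in which all unit tasks are content if and only if it covers $O\setminus Q$ and the set of ports it covers is feasible.*

*Proof.* *Intuitively, the prices form a hill. Vertices are represented on its left side, and arcs on its right side. Two due dates attach a task to one vertex and one arc. The third, near the top, is tuned so that the task is indifferent between them.*

**Step 1: slots and prices.** We call arcs and ports *links*. An arc is incident with its two endpoints, and a port is incident with its label. Give the links distinct numbers $\lambda_g\in[K]$ as follows. A port $q$ receives $\lambda_q=y(q)+q\le2W$, and the arcs receive the even numbers in $(2W,K]$.

For each vertex $a$, the *cell* $\Gamma_a$ is an interval of slots. From left to right, it contains one closed slot, then one closed slot $c_{g,a}$ for each link $g$ incident with $a$, and finally $\delta(a)+\deg^+(a)$ open slots. Set
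$$\ell_1=2K+1,\qquad \ell_a=2Ka\ \ (a\ge2),\qquad \Lambda=2K(\eta+1),\qquad E=\Lambda+3K,\qquad H=y(W).$$
We add three regions to the frame.

- The slots $t\le0$ form consecutive intervals $I_\Lambda,\dots,I_1,I_0$, from left to right. The interval $U'=I_\Lambda$ has $2K$ slots, $I_{\ell_a}$ is the cell $\Gamma_a$, and every other interval is a single slot. On $I_i$ we set $y(t)=t-i$.
- On $(W,E]$ we set $y(t)=H$. The last $2K$ of these slots form the set $U$.
- On $(E,2E+H]$ we set $y(t)=H-2(t-E)$. Each link $g$ has an open slot $b_g=2E+H-\lambda_g$ in this region.

All new slots not declared open are closed. By (N1), $\sum_a\delta(a)\le L\le W$, so the cells have at most $\eta+2W+3|A|\le\eta+2K$ slots in total. There are therefore at most $\Lambda+4K$ slots $t\le0$, and at most $3\Lambda+11K\le23\eta K$ slots overall. Consecutive prices differ by at most 2.

Write $y^+(t)=y(t)+t$ and $y^-(t)=y(t)-t$. The definitions give:

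- **(P1)** $y^+$ strictly increases up to $E$ and strictly decreases afterwards. It is negative exactly on the slots $t<0$, and $y^+(b_g)=\lambda_g$.
- **(P2)** $y^-$ equals $-i$ on $I_i$. It is non-increasing from slot $0$ on, and strictly decreasing from slot $W$ on. On $U$ it is smaller than $-\Lambda$.

**Step 2: link tasks.** For each link $g$ and each vertex $a$ incident with it, create a unit task $e_{g,a}$. Every link now has two tasks: an arc has one for each endpoint, and a port $q$ with label $a$ has $r_q$ and $e_{q,a}$.

Each of the two tasks of $g$ is placed at $b_g$ by one voter, and these two voters are different. For $r_q$ we use the voter who has not placed it yet. The two remaining voters for $e_{g,a}$ place it at $c_{g,a}$ and at
$$\mu_{g,a}=\frac{\ell_a+\lambda_g}{2}=Ka+\lceil\lambda_g/2\rceil.$$
This is an integer by (N2), and it lies in $(K,\Lambda)$. These slots are pairwise distinct, because $\mu_{g,a}\in(Ka,Ka+K/2]$ determines $a$, and then $\lambda_g$. Thus each closed slot is still used by at most one voter.

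The number of used closed slots is at most $W+2(|Q|+2|A|)\le2K$. All of them lie strictly between $U'$ and $U$.

**Step 3: separators.** By (N1), the number of open slots is
$$|O|+\Big(\sum_a\delta(a)+|A|\Big)+(|Q|+|A|)=L+2|Q|+2|A|.$$
This is the total length of the tasks created so far. Hence each voter has used as many closed slots as she has left open slots empty. For each voter, match these slots into pairs $(t,o)$, with $t$ closed and $o$ open. There are at most $2K$ pairs over all three voters. Give each pair its own slots $u\in U$ and $u'\in U'$.

Create a unit task $\mathrm{sep}(t)$, called a *separator*, for every closed slot $t$. For each of her pairs $(t,o)$, a voter places
$$\mathrm{sep}(t)\text{ at }u,\qquad \mathrm{sep}(u)\text{ at }u',\qquad \mathrm{sep}(u')\text{ at }o.$$
She places every other separator at its own slot. Each voter now covers every slot exactly once. Each separator is placed at its own slot by at least two voters.

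**Step 4: where unit tasks are content.** Consider a unit task with due dates $d\le d'\le d''$. Each step away from $[d,d'']$ adds 3 to its cost and saves at most 2 in price. So it can only be content in $[d,d'']$. On this interval, its priced cost minus the constant $d''-d$ equals
$$y^-(t)+d'\ \text{ for }t\le d',\qquad y^+(t)-d'\ \text{ for }t\ge d'.\tag{4}$$

*The separator $\mathrm{sep}(t)$ is content only at $t$.* Its median due date is $t$. Let $t'$ be its third due date. The case $t'=t$ is immediate. If $t'>t$, then $t'\in U$ or $t\in U'$, and (P1) gives $y^+>y^+(t)$ on $(t,t']$. If $t'<t$, then $t\in U$, and (P2) gives $y^->y^-(t)$ on $[t',t)$.

*The task $r_q$ is content exactly at $q$ and $b_q$.* Its due dates are $q^-\le q<b_q$. By (P1), $y^+$ equals $\lambda_q$ at $q$ and $b_q$ and is larger in between. By (F2) and (P2), $y^->y^-(q)$ on $[q^-,q)$.

*The task $e_{g,a}$ is content exactly at $b_g$ and on the slots of $\Gamma_a$ from $c_{g,a}$ on.* Its due dates are $c_{g,a}<\mu<b_g$, where $\mu=\mu_{g,a}$. Expression (4) equals $\mu-\ell_a$ on these slots of the cell, and $\lambda_g-\mu$ at $b_g$. The two values are equal by the choice of $\mu$. Everywhere else the expression is strictly larger:

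- after the cell and up to slot $0$, because $y^->-\ell_a$ there;
- on $[\mu,b_g)$, by (P1) and $y^+(\mu)>K\ge\lambda_g$;
- on $[0,\mu]$, because by (P2) it is at least its value at $\mu$.

**Step 5: the equivalence.** If all unit tasks are content, the separators fill all closed slots. This proves (a).

Suppose in addition that the long tasks lie in $O$, and let $Q'$ be the set of ports they cover. No unit task is content in $O\setminus Q$, so the long tasks cover this set. Each slot $b_g$ must hold one of the two tasks of $g$.

Let $q$ be a port with label $a$. If $q\notin Q'$, then $q$ must hold $r_q$, so $e_{q,a}$ is at $b_q$. If $q\in Q'$, then $r_q$ is at $b_q$, so $e_{q,a}$ is in $\Gamma_a$.

For an arc, exactly one of its two tasks lies in a cell. Let $\Phi$ be the set of arcs for which this is the cell of the head. The number of link tasks in $\Gamma_a$ is then
$$\deg^+(a)+\mathrm{net}_\Phi(a)+|\{q\in Q':q\text{ has label }a\}|.$$
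These tasks fill exactly the $\delta(a)+\deg^+(a)$ open slots of the cell, which gives (3).

Conversely, suppose that the long tasks cover $O\setminus Q$ and that $\Phi$ satisfies (3). Put the separators at their own slots, and distribute the link tasks as just described. By (3), each cell receives as many link tasks as it has open slots. We obtain a schedule in which all unit tasks are content. ∎

The construction takes time linear in $\eta K$, up to logarithmic factors. It also gives a content position for every unit task. The thresholds $Z$ below can therefore be computed within the same bound.

Call an instance *plain* if it has 3 voters, its long tasks have equal lengths, and all voters rank the long tasks in the same order. We treat the weighted rule first, as its reduction is simpler.

**Theorem 2.** *$\Sigma\mathrm D_w$-Dec is W[SAT]-hard with respect to $h$, even on plain instances. More precisely, Union Path reduces to plain instances with the same $h$ and total length $O(ms^2)$.*

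*Proof.* *Each set becomes a block of ports, and a long task selects a set by covering its block.*

Create $h$ long tasks of length $s$. From left to right, the frame contains:

- an interval $J_1$ of $hs$ closed slots;
- for each $i\in[m]$, a block $B_i$ of $s$ ports followed by one closed slot;
- two intervals $J_2$ and $J_3$ of $hs$ closed slots each.

Thus $O=Q$ and $W=3hs+m(s+1)$. Voter $k$ places the long tasks in $J_k$, in the order $1,\dots,h$. Voters 1 and 2 place each $r_q$ at $q$. We set $y(t)=t$. Conditions (F1) and (F2) hold.

The network is $\mathcal N(G)$. Block $B_i$ has one port for each $x\in X$, labeled $\beta_x$ if $x\in F_i$ and $\alpha_x$ otherwise. The nonzero demands are $\delta(\sigma)=-1$, $\delta(\tau)=1$ and $\delta(\beta_x)=h$. They sum to $hs=L$, so (N1) holds. Since $y(q)+q$ is always even, (N2) holds too.

Lemma 3 yields a plain profile of total length $O(ms^2)$. Set
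$$Z=\sum_i\min_C\hat f_i(C)-\sum_ty(t).$$
By (1), a schedule has cost at most $Z$ exactly when all tasks are content.

Consider a long task, with due dates $d_1<d_2<d_3$. Each step away from $[d_1,d_3]$ adds $3s$ to its cost and saves at most $2s$ in price. Within $[d_1,d_3]$ the task lies in the frame, and each step to the right adds $s$ to its price. Such a step changes its cost by $-s$ on $[d_1,d_2]$ and by $+s$ on $[d_2,d_3]$. So the task is content exactly when it completes in $[d_1,d_2]$. In particular, it is content on every block.

If all tasks are content, the long tasks lie in the frame, and by Lemma 3(a) each covers exactly one block. By Lemma 3(b), cost $Z$ is therefore attainable if and only if the ports of some $h$ blocks form a feasible set.

Suppose that $k_x$ of the corresponding sets contain $x$. Then $k_x$ covered ports have label $\beta_x$ and $h-k_x$ have label $\alpha_x$, so (3) becomes (2). Lemma 2 shows that the reduction is correct, and Lemma 1 gives the hardness. ∎

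For $\Sigma$D, the cost of a long task changes by at most 3 per step, which is too little to balance these prices. We use a different frame, together with a separate argument that keeps the long tasks inside it.

**Theorem 3.** *$\Sigma$D-Dec is W[SAT]-hard with respect to $h$, even on plain instances. More precisely, Union Path reduces to plain instances with the same $h$ and total length $O(h^3ms^3)$.*

*Proof.* *Each long task slides over a short range. At each step it frees one port on its left and covers one on its right. These exchanges run through all the sets $F_i$.*

Define a sequence of *steps*, starting with all arcs of $G$ switched off. For $i=1,\dots,m$, switch on the arcs of $F_i$ one at a time, and then switch them off one at a time. Insert an idle step after each switch, so that the idle steps are the even-numbered ones. There are $R=4\sum_i|F_i|\le4ms$ steps.

Let $X_\xi$ be the set of arcs that are on after $\xi$ steps. Every $X_\xi$ is contained in some $F_i$, and every $F_i$ equals some $X_\xi$.

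**The frame.** Create $h$ long tasks of length
$$p=2\kappa+1=10^7h^2ms^2+1.$$
Let $o_j=(2p+1)j$ and $W=o_{h+1}$. Long task $j$ has *offset* $\xi$ if it covers $(o_j+\xi,\,o_j+\xi+p]$. Voter 1 gives every long task offset $0$, and voters 2 and 3 give every long task offset $R$.

The open slots are $O=\bigcup_{j\in[h]}(o_j,\,o_j+p+R]$. For $j\in[h]$ and each step $\theta\in[R]$, slot $o_j+\theta$ is a *left port* and slot $o_j+p+\theta$ is a *right port*. If $q$ is a left port, voter 2 places $r_q$ at $q$. If it is a right port, voter 1 does. Voter 3 places the tasks $r_q$ at distinct slots $q^-\in[2hR]$. The prices are
$$y(t)=|\{j\in[h]:t>o_j+\kappa\}|.$$
Since $2hR\le o_1$ and $R\le\kappa$, conditions (F1) and (F2) hold.

**The network.** We use $\mathcal N(G)$, with the following labels.

| Step | Left port | Right port |
|---|---|---|
| switch on $x$ | $\alpha_x$ | $\beta_x$ |
| switch off $x$ | $\beta_x$ | $\alpha_x$ |
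| idle | $1$ | $1$ |

Let $m_x$ be the number of sets containing $x$. We set
$$\delta(\sigma)=-1,\quad\delta(\tau)=1,\quad\delta(\alpha_x)=h(m_x-1),\quad\delta(\beta_x)=h(m_x+1),\quad\delta(1)=hR/2,$$
and all other demands are zero. They satisfy $\delta\ge-\deg^+$. Their sum is $hR=hp+2hR-h(p+R)$, which is (N1).

At the two ports of step $\theta$ of task $j$, the value $y(q)+q$ equals $(2p+2)j+\theta-1$ and $(2p+2)j+p+\theta$. As $p$ is odd, each is odd exactly when $\theta$ is even. This is (N2).

Apply Lemma 3. We have $\eta\le5s$, $W\le6hp$ and $|A|\le hp$, so $K\le14hp$. The resulting plain profile has $T\le1610\,shp=O(h^3ms^3)$ slots. Set
$$Z=\sum_{i\text{ unit}}\min_C\hat f_i(C)+\sum_{j\text{ long}}\hat f_j(o_j+p)-\sum_ty(t).$$

**Lemma 4.** *In some optimal schedule, every long task has an offset in $[-\kappa,\kappa]$.*

*Proof.* Call a task *unanimous* if its three due dates coincide. The other tasks are the $h$ long tasks, the $2|Q|+2|A|$ link tasks, and three separators for each of the $3|Q|+4|A|$ closed slots used by link tasks. Since $|Q|\le8hms$ and $|A|\le3hs$, their number is
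$$n'\le h+11|Q|+14|A|\le131\,hms\le p/4.$$
The schedule of voter 1 therefore has cost at most
$$2n'T\le421820\,h^2ms^2p<3p^2/64.$$

Fix an optimal schedule and a long task. Suppose that it covers the due dates of $\gamma$ unanimous tasks. These $\gamma$ tasks must be scheduled outside its interval. For each $d$, at most $2d$ slots of the interval are within distance $d$ of a slot outside it. So these tasks cost at least
$$3\sum_{i=1}^{\gamma}\lceil i/2\rceil\ge3\gamma^2/4.$$
It follows that $\gamma<p/4$.

In the schedule of voter 1, all but at most $n'\le p/4$ slots outside the intervals $B_j=(o_j,o_j+p]$ hold unanimous tasks. Hence our long task covers more than $p/2$ slots of $\bigcup_jB_j$. Consecutive intervals $B_j$ are separated by $p+1$ slots, so it covers more than half of a single $B_j$. This holds for every long task, and distinct long tasks correspond to distinct intervals.

Finally, we may sort the long tasks among their positions. Indeed, they have equal lengths and all voters rank them in the same order, while
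$$|C-d|+|C'-d'|\le|C-d'|+|C'-d|\qquad\text{for }C<C',\ d<d'.$$
After sorting, task $j$ covers more than half of $B_j$, so its offset is in $[-\kappa,\kappa]$. ∎

At an offset $\xi\in[-\kappa,\kappa]$, task $j$ covers $\kappa+1+\xi$ slots of price $j$, and its other slots have price $j-1$. Up to a constant, its priced cost is
$$|\xi|+2|\xi-R|+\xi.$$
This equals $2R$ on $[0,R]$ and is strictly larger elsewhere. By (1) and Lemma 4, cost at most $Z$ is attainable if and only if some schedule has all offsets in $[0,R]$ and all unit tasks content.

Fix offsets $\xi_1,\dots,\xi_h\in[0,R]$. The long tasks then lie in $O$ and cover $O\setminus Q$. Task $j$ covers the right ports of its steps $\theta\le\xi_j$ and the left ports of its other steps.

At offset $0$, a long task covers $m_x$ ports labeled $\alpha_x$, $m_x$ labeled $\beta_x$, and $R/2$ labeled $1$. Switching $x$ on exchanges a label $\alpha_x$ for a label $\beta_x$, and switching it off undoes this. Let $k_x=|\{j:x\in X_{\xi_j}\}|$. The numbers of covered ports labeled $\alpha_x$, $\beta_x$ and $1$ are then
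$$hm_x-k_x,\qquad hm_x+k_x,\qquad hR/2.$$
Again (3) becomes (2).

By Lemmas 2 and 3(b), these offsets extend to a schedule with all unit tasks content exactly when $X_{\xi_1}\cup\dots\cup X_{\xi_h}$ contains a path from $\sigma$ to $\tau$. Such offsets exist if and only if the Union Path instance is a yes-instance. Lemma 1 completes the proof of Theorem 3. ∎

Both reductions preserve $h$, and their sizes are linear in $m$. This gives bounds on the exponent of $n$.

**Corollary 1.** *Let $\varepsilon\in(0,1)$. The following hold for each of the two problems, even on plain instances.*

1. *If it can be solved in time $O(n^{h-\varepsilon})$ for some fixed $h\ge2$, then satisfiability of any formula $\varphi$ on $N$ variables can be decided in time $2^{(1-\varepsilon/h)N}|\varphi|^{O(1)}$.*
2. *Under the Satisfiability Hypothesis, it cannot be solved in time $2^{h^{O(1)}}n^{O(h^{1-\varepsilon})}$.*

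*Proof.* Lemma 1 and the two reductions transform $\varphi$ into an equivalent plain instance with $h$ long tasks. Its total length and its construction time are at most $2^{N/h}|\varphi|^{O(1)}$. This gives the first claim.

For the second, suppose that the running time is $O(2^{h^c})\,n^{O(h^{1-\varepsilon})}$ with $c\ge1$. After removing duplicate clauses, a 3-CNF formula has $|\varphi|=O(N^3)$. Take $h=\lceil N^{1/(2c)}\rceil$. The logarithm of the total running time is
$$O\big(h^c+Nh^{-\varepsilon}+h\log N\big)=O\big(N^{1-\varepsilon/(2c)}\big),$$
which contradicts the hypothesis. ∎

## 4 Conclusion

Unless FPT = W[SAT], the polynomial algorithm for the Spearman footrule does not extend to a fixed-parameter algorithm in the number of long tasks, for either rule. Three voters suffice for this, while two voters are easy [3]. Bounding both the number and the length of the long tasks restores fixed-parameter tractability, with randomization.

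Some gaps remain. The problems are W[SAT]-hard and belong to W[P], but we have not shown completeness for either class. For fixed $h$ and three voters, our algorithm has exponent $h+3$, while Corollary 1 only concerns exponents below $h$. Finally, our lower bounds extend to multiples of three voters by duplicating the profile, but we have not treated the other fixed numbers of voters.
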